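# Differentially Private Bayesian Optimization: Optimal Regret under Bounded Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-parameters tuned on sensitive validation data can leak that data. Kusner, Gardner, Garnett and Weinberger (2015) release them through the exponential mechanism, relying on a Gaussian process (GP) assumption for both privacy and accuracy. We determine how accurate the release can be when the GP is trusted for accuracy only. Privacy rests instead on the fact that one of $m$ records moves the validation gain by at most $1/m$.

For Matérn kernels with $\nu>2$ the optimal expected regret is $\Theta((m\epsilon)^{-2+2/\nu})$, which is $\Theta((m\epsilon)^{-6/5})$ for Matérn $5/2$. For the squared exponential kernel it is
$$\Theta\!\left(\frac{\log^2(m\epsilon)}{(m\epsilon)^2\log\log(m\epsilon)}\right).$$
Both rates are attained with pure privacy and polylogarithmically many evaluations. The lower bounds allow approximate privacy and unlimited evaluations. The exponential mechanism applied to the validation gain is polynomially worse, whatever its base measure. For $\nu\le2$ it is optimal up to logarithms.

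## 1 Introduction

A hospital that tunes a classifier on patient records may want to publish the hyper-parameters it selects. These depend on every record in the validation set. Differential privacy limits what they reveal, at some cost in validation gain.

Kusner et al. (2015) first studied this cost for Bayesian optimization. They model the gains of all datasets as one multi-task GP and apply the exponential mechanism to a posterior mean. On a finite search space $\Lambda$, their error bound has order at least $(\log|\Lambda|)^{3/2}/\epsilon$, however large the validation set is. Their privacy proof also needs the GP model to be correct. They give a second method that uses deterministic sensitivity bounds, but it releases only the best gain.

Suppose that one record changes the gain by at most $1/m$. The exponential mechanism on a fine grid then has regret about $1/(m\epsilon)$. This looks like a natural limit, because the best gain cannot be privately reported to better precision. However, a smooth function is flat at its maximum, so an error in its estimated slope costs only the square of that error. We show that the optimal regret is governed by this problem of numerical differentiation. We contribute:

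- matching upper and lower bounds, with no logarithmic gap, for the two kernels that Kusner et al. write out: squared exponential and Matérn $5/2$;
- a proof that no choice of candidates or base weights lets the exponential mechanism on the gain reach these rates;
- a threshold at Matérn smoothness $\nu=2$, at and below which no polynomial improvement is possible.

The next section states the model, the main theorem and the standard tools we use.

## 2 Background

**Bayesian optimization.** Let $\Lambda=[-1,1]^d$, and let $f=f_{\mathcal V}:\Lambda\to\mathbb R$ be the gain on a validation set $\mathcal V$. An algorithm $\mathcal A$ sees the data only through $f$ and returns a point of $\Lambda$. Write
$$r_f(x)=\max_\Lambda f-f(x),\qquad R(f)=\mathbb E\big[r_f(\mathcal A(f))\mid f\big].$$

**Setting.** We make one assumption for privacy and another for accuracy.

**Assumption 1.** Neighboring datasets satisfy $\|f_{\mathcal V}-f_{\mathcal V'}\|_\infty\le\Delta$.

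An average of $m$ scores in $[0,1]$ satisfies this with $\Delta=1/m$. The individual scores need not be continuous.

**Assumption 2.** The gain on the dataset at hand is drawn from $\mathcal{GP}(0,k)$. The kernel is either squared exponential (SE), $k(x,y)=e^{-|x-y|^2/2\ell^2}$, or Matérn with smoothness $\nu$ and length-scale $\ell$.

**Definition 1.** $\mathcal A$ is *$(\epsilon,\delta)$-private* if
$$\Pr[\mathcal A(f)\in E]\le e^\epsilon\Pr[\mathcal A(f')\in E]+\delta$$
for all events $E$ and all $f,f'$ with $\|f-f'\|_\infty\le\Delta$.

Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/15$. Put
$$\alpha=\Delta/\epsilon,\qquad L=\log(1/\alpha).$$
Positive constants $c,C$ depend only on $d,\ell,\nu$ and may change from line to line. All statements assume that $\alpha$ is below such a constant.

**Contributions.** Let $R^*$ be the infimum of $\mathbb ER(f)$ over $(\epsilon,\delta)$-private algorithms. These algorithms may read all of $f$, so lower bounds on $R^*$ cover every acquisition function, evaluation budget and noise level.

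**Theorem 1.** *Under Assumption 2:*

| Kernel | Optimal regret $R^*$ |
|---|---|
| SE | $\Theta(\alpha^2L^2/\log L)$ |
| Matérn, $\nu>2$ | $\Theta(\alpha^{2-2/\nu})$ |
| Matérn, $0<\nu\le2$ | between $c\alpha L^{-3/2}$ and $C\alpha L$ |

*The first two rates are attained by an $(\epsilon,0)$-private algorithm that makes at most $L^C$ exact evaluations.*

### 2.1 Differential privacy

We use composition, group privacy and the Laplace mechanism (Dwork and Roth, 2014). We also use two properties of drawing one of $N$ options with probability proportional to $e^{\beta v_i}$ (McSherry and Talwar, 2007). The expected loss against $\max_iv_i$ is at most $(\log N)/\beta$. If the changes in the $v_i$ all lie in an interval of length $t$, every log-probability changes by at most $\beta t$.

Privacy enters our lower bounds only through the following standard consequence.

**Lemma 1.** *Let $\mathcal A$ be $(\epsilon,\delta)$-private and $\|f-f'\|_\infty\le\alpha$. For any nonnegative losses $r,r'$ on the output space,*
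$$\mathbb Er(\mathcal A(f))+\mathbb Er'(\mathcal A(f'))\ge\tfrac1{30}\inf(r+r').$$

*Proof.* Let $v=\inf(r+r')$ and $E=\{r<v/2\}$. Join $f$ to $f'$ in $\lceil1/\epsilon\rceil$ equal steps. Group privacy gives $\Pr[\mathcal A(f)\in E]\le e^2\Pr[\mathcal A(f')\in E]+1/2$. Hence
$$\Pr[\mathcal A(f)\notin E]+\Pr[\mathcal A(f')\in E]\ge1/(2e^2).$$
On each of these two events the corresponding loss is at least $v/2$. ∎

### 2.2 Gaussian processes

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\Lambda$. The following facts are standard (Bogachev, 1998; Wendland, 2005; Adler and Taylor, 2007).

**(G1)** The Matérn spectral density satisfies $\hat k(\omega)\asymp(1+|\omega|)^{-2\nu-d}$. Its space $\mathcal H$ is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with equivalent norm. For SE,
$$f(x)=G(x)\sum_{\mathbf j\in\mathbb N^d}\xi_{\mathbf j}\frac{x^{\mathbf j}}{\ell^{|\mathbf j|}\sqrt{\mathbf j!}},\qquad G(x)=e^{-|x|^2/2\ell^2}.$$
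Here the $\xi_{\mathbf j}$ are independent standard normals, and the functions they multiply are orthonormal in $\mathcal H$. For Matérn we set $G=1$. In both cases $\mathcal H$ contains $G$ times every polynomial.

**(G2)** The law of $f$ has full support in $C(\Lambda)$. For SE and for $\nu>2$, the paths are $C^2$ and the law has full support in $C^2(\Lambda)$. The Cameron–Martin formula states that, for $h\in\mathcal H$ and $\Psi\ge0$,
$$\mathbb E\Psi(f)=\mathbb E\big[\Psi(f+h)e^{-\langle h,f\rangle-\|h\|_{\mathcal H}^2/2}\big],$$
where $\langle h,f\rangle\sim\mathcal N(0,\|h\|_{\mathcal H}^2)$ is linear in $h$.

**(G3)** If $\|\sum_jt_jh_j\|_{\mathcal H}\le|t|$ for all $t$, then $f$ has the law of $f_0+\sum_j\xi_jh_j$. Here $f_0$ is a continuous GP and the $\xi_j$ are standard normals, all independent.

**(G4)** (Sudakov–Fernique.) If centered GPs satisfy $\mathbb E(X_x-X_y)^2\le t^2\,\mathbb E(Y_x-Y_y)^2$ for all $x,y$, then $\mathbb E\max X\le t\,\mathbb E\max Y$.

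**(G5)** (Dudley, Borell.) Suppose a centered GP $X$ on $\Lambda$ has standard deviations at most $v$, and increments with standard deviation at most $M|x-y|^p$ for a fixed $p>0$. Then $\mathbb E\|X\|_\infty\le Cv\sqrt{\log(2+M/v)}$. Moreover, $\|X\|_\infty$ exceeds its mean by $vt$ with probability at most $e^{-t^2/2}$.

## 3 With smooth sample paths

In this section $k$ is SE or Matérn with $\nu>2$. We replace $f$ by a smoothed function $Pf$, whose slopes are insensitive to any one record. We then select a point by a method calibrated to slopes.

**Smoothing for Matérn.** A *cell* of side $\sigma\in\{2,1,\frac12,\dots\}$ is a closed cube of the regular partition of $\Lambda$. Let $q=\lceil2\nu\rceil$. On each cell, $P_\sigma f$ is the polynomial of degree at most $q$ in each variable that interpolates $f$ on the equispaced $(q+1)^d$ grid, boundary included. These pieces join continuously. Let $s$ be the largest side with $s^\nu\le\alpha$. Set $P=P_s$ and $n=1$.

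**Smoothing for SE.** Set $n=\lceil5L/\log L\rceil$. Let $\Phi_n(t)=\sum_{|j|<n}(1-|j|/n)e^{\mathrm ijt}\ge0$ be the Fejér kernel, and let $t_j=2\pi j/(3n)$. The discrete de la Vallée Poussin operator is
$$(W\varphi)(\cos t)=\frac1{3n}\sum_{j=0}^{3n-1}\varphi(\cos t_j)\,(2\Phi_{2n}-\Phi_n)(t-t_j).$$
Its output is a polynomial of degree below $2n$. Averaging over the $t_j$ is exact for trigonometric degree below $3n$. Therefore $W$ fixes polynomials of degree at most $n$, and $\|W\varphi\|_\infty\le3\|\varphi\|_\infty$. Set $Pf=G\cdot W^{\otimes d}(f/G)$.

**Coordinates.** In both cases put $\gamma=1+n^{-2}$ and
$$\theta_i(x)=\tfrac12+\tfrac1\pi\arcsin(x_i/\gamma),\qquad \operatorname{dist}(x,y)=\|\theta(x)-\theta(y)\|_\infty .$$
Write $[F]$ for the Lipschitz constant of $F$ in this metric. Given a compact set $U\subseteq\Lambda$, a *box* of width $w$ is a nonempty set $U\cap\theta^{-1}(D)$, where $D\subseteq[0,1]^d$ is a closed dyadic cube of side $w$. Boxes are indexed by their cubes, and each has at most $2^d$ children.

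Let $A=C/s$ for Matérn and $A=Cn$ for SE, with $C$ as in Lemma 2 below. Put $a=(8d+24)A\alpha$.

> **Algorithm 1** (Private Bayesian optimization, bounded sensitivity)
>
> 1. For SE, set $U=\Lambda$. For Matérn, set $K=\lceil L^{2+d/\nu}\rceil$ and start by retaining the cell $\Lambda$. For $\sigma=1,\frac12,\dots$, while $\sigma^\nu\ge KL^2\alpha$, give each child $Q$ of a retained cell the score $\max_QP_\sigma f+\operatorname{Lap}(C_0KL\alpha)$, and retain only the best $K$. Let $U$ be the union of the last retained cells.
> 2. Compute $F=Pf$ on $U$. For $x\in U$ define
> $$u(x)=\sup_{y\in U\setminus\{x\}}\frac{(F(y)-F(x))_+}{\operatorname{dist}(x,y)},\quad \rho(t)=\operatorname{diam}\{u\le t\},\quad S=\max\Big\{a,\ \sup_{t\ge0}e^{-t/a}\rho(t)\Big\}.$$
> 3. Draw $w\in\{1,\frac12,\dots\}$ with probability proportional to $\min(w/S,S/w)^{d+1}$.
> 4. Draw a box $B_0$ of width $w$ with probability proportional to $e^{-(d+3)u(B)/a}$, where $u(B)=\inf_Bu$.
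> 5. For $i=0,1,\dots$, draw a child $B_{i+1}$ of $B_i$ with probability proportional to $\exp\big(2^{i/2}\max_BF/(aw)\big)$.
>
> **Return** the point $\tilde x$ common to all the $B_i$.

The score $u(x)$ is the slope needed to make $x$ optimal. The quantity $S$ measures how far the maximizer can move under a perturbation of slope about $a$.

Only steps 1 and 2 evaluate $f$. For SE they use at most $(3n)^d$ points. For Matérn they use at most $CKL+CK(KL^2)^{d/\nu}\le L^C$ points.

### 3.1 Private near-maximum hyper-parameters

We first bound the sensitivity of $Pf$ and deduce privacy. We then bound the regret in terms of $S$ for an arbitrary function, and finally average over the prior.

**Global sensitivity.**

**Lemma 2.** *For every bounded $h$, $[Ph]\le A\|h\|_\infty$.*

*Proof.* For Matérn, $\operatorname{dist}$ is equivalent to Euclidean distance, and rescaling one cell gives $|\nabla P_sh|\le C\|h\|_\infty/s$.

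For SE, $p=W^{\otimes d}(h/G)$ has degree below $2n$ in each variable, and $\|p\|_\infty\le C\|h\|_\infty$. The Bernstein and Markov inequalities give
$$|\partial_ip|\sqrt{1-x_i^2}\le2n\|p\|_\infty,\qquad|\partial_ip|\le4n^2\|p\|_\infty.$$
Since $\gamma^2-1\le3n^{-2}$, we get $|\partial_ip|\sqrt{\gamma^2-x_i^2}\le8n\|p\|_\infty$. The left side equals $|\partial p/\partial\theta_i|/\pi$. Finally, $G$ is bounded and $[G]\le C$. ∎

**Corollary 1.** *For a suitable constant $C_0$, Algorithm 1 is $(\epsilon,0)$-private.*

*Proof.* Step 1 computes at most $CKL$ scores, each of sensitivity at most $C\Delta$. It is therefore $\epsilon/2$-private for large $C_0$.

Fix its output $U$, and let $\kappa=\epsilon/(8d+24)$. For neighboring inputs, Lemma 2 gives $[F-F']\le\kappa a$. Hence $|u-u'|\le\kappa a$ and $\rho'(t)\le\rho(t+\kappa a)$. By symmetry, $|\log S-\log S'|\le\kappa$. So steps 3 and 4 cost at most $2(d+1)\kappa$ and $2(d+3)\kappa$.

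On $B_i$, the function $F-F'$ oscillates by at most $\kappa aw2^{-i}$. So step 5 costs at most $\kappa\sum_i2^{-i/2}\le4\kappa$. Steps 3–5 together cost at most $(4d+12)\kappa=\epsilon/2$. ∎

**Regret.** The next bound does not involve the number of boxes.

**Theorem 2.** *For every fixed $F$ and $U$, $\ \max_UF-\mathbb EF(\tilde x)\le CaS$.*

*Proof.* Let $x^*$ maximize $F$ on $U$, so that $u(x^*)=0$. If $u(x)=t$, then
$$F(x^*)-F(x)\le t\rho(t)\le tSe^{t/a}\le aSe^{2t/a}.$$
Thus $F(x^*)-\max_BF\le aSe^{2u(B)/a}$ for every box $B$.

A box with $u(B)<ja$ meets the set $\{u\le ja\}$, whose diameter is at most $Se^j$. There are at most $(2+Se^j/w)^d$ such boxes of width $w$. The normalizing constant in step 4 is at least 1. Therefore
$$\mathbb E\big[F(x^*)-\max_{B_0}F\mid w\big]\le aS\sum_{j\ge1}e^{-(d+1)(j-1)}(2+Se^j/w)^d\le CaS(1+S/w)^d .$$
Step 5 loses at most $\sum_i(d\log2)\,aw2^{-i/2}\le Caw$ in expectation.

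Since $0<S\le1$, the normalizing constant in step 3 is at least $2^{-d-1}$. Summing geometric series gives $\mathbb E(1+S/w)^d\le C$ and $\mathbb Ew\le CS$. ∎

To control $S$, regard $F=Pf$ as a function on all of $\Lambda$ and define
$$Z(t)=\sup\{\operatorname{dist}(x,x^*):\ x^*\text{ maximizes }F,\ \ r_F(x)\le t\operatorname{dist}(x,x^*)\}.$$
If $U$ contains a maximizer of $F$, then $\rho(t)\le2Z(t)$. The next lemma handles competing peaks, degenerate peaks and boundary maxima together.

**Lemma 3.** *For all $t>0$, $\ \mathbb EZ(t)\le Ct\log(2n)$.*

*Proof.* Consider the $2d$ functions $g_{i,\pm}=(\gamma\pm x_i)G$. They take values in $[cn^{-2},3]$, have $\mathcal H$-norm at most $C$, and are fixed by $P$. By (G3), for each such $g$ we may write $F=F_0+\xi g$, where $\xi$ is independent of $F_0$ and has density at most $C$.

We have
$$(\sqrt{g_{i,+}},\sqrt{g_{i,-}})=\sqrt{2\gamma G}\,\big(\sin(\pi\theta_i/2),\cos(\pi\theta_i/2)\big).$$
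The radius is bounded below, so $\operatorname{dist}(x,y)\le C_1\max_g|\sqrt{g(x)}-\sqrt{g(y)}|$.

Take a pair $(x,x^*)$ from the definition of $Z(t)$. Choose $g$ attaining this maximum, and choose the integer $j$ with $4^{-j}<\max(g(x),g(x^*))\le4^{1-j}$. Then $0\le j\le C\log(2n)$. With $D=|g(x)-g(x^*)|$ and $\tau=C_12^jt$, we have $\operatorname{dist}(x,x^*)\le C_12^jD$, and
$$g(x),\,g(x^*)\le4^{1-j},\qquad r_F(x)\le\tau D.\tag{1}$$
Let $D_{g,j}$ be the supremum of $D$ over pairs satisfying (1), or zero if there are none. Then $Z(t)\le C_1\sum_{g,j}2^jD_{g,j}$. It suffices to show that $\mathbb ED_{g,j}\le C\tau4^{-j}$.

Fix $F_0$. If $z$ and $z'$ maximize $F_0+\xi g$ and $F_0+\xi'g$ with $\xi<\xi'$, adding the two optimality inequalities gives $g(z)\le g(z')$. Let $y(\xi)$ be the largest value of $g$ on the maximizers of $F_0+\xi g$, capped at $4^{1-j}$. Then $y$ is nondecreasing, with values in $[0,4^{1-j}]$.

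Suppose (1) holds and $g(x)>g(x^*)$. Any maximizer $z$ of $F+2\tau g$ satisfies
$$2\tau g(z)\ge2\tau g(x)-r_F(x)\ge2\tau\,(g(x^*)+D/2).$$
So $y(\xi+2\tau)\ge g(x^*)+D/2$, while $y(\xi-2\tau)\le g(x^*)$. The case $g(x)<g(x^*)$ is symmetric. Hence
$$D_{g,j}\le2\,[y(\xi+2\tau)-y(\xi-2\tau)].$$
The right side has integral at most $8\tau4^{1-j}$ over $\xi\in\mathbb R$. The density bound on $\xi$ finishes the proof. ∎

Next we bound the cost of smoothing. For Matérn, the pointwise bound on $f-Pf$ has order $\alpha$, which is too large. A comparison of expected maxima gives a much smaller cost.

**Lemma 4.** *For all $x$, $\ r_f(x)\le2r_F(x)+b(f)$, where*
$$b(f)=\max f+\max(2F-f)-2\max F\ge0.$$
*Moreover, $\mathbb Eb(f)\le Cs^{2\nu-2}$ for Matérn and $\mathbb Eb(f)\le C\alpha^2$ for SE.*

*Proof.* The first claim follows from $f(x)\ge2F(x)-\max(2F-f)$.

For SE, $P$ fixes every term of (G1) with $\max_i\mathbf j_i\le n$, and has bounded norm. Thus
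$$\mathbb Eb(f)\le4\,\mathbb E\|f-F\|_\infty\le C^n/\sqrt{n!}=e^{-(5/2+o(1))L}.$$

For Matérn, let $\psi_\omega(x)=e^{\mathrm i\omega\cdot x}$. On each cell, subtract a Taylor polynomial of degree $q$ or of degree $0$. Since $P_\sigma$ fixes both,
$$|(I-P_\sigma)\psi_\omega|\le C\min(1,(\sigma|\omega|)^{q+1}),\qquad|\nabla(I-P_\sigma)\psi_\omega|\le C|\omega|\min(1,(\sigma|\omega|)^q).\tag{2}$$
Let $X$ be either $F$ or $2F-f$. By the spectral representation and (2),
$$\big|\mathbb E(X(x)-X(y))^2-\mathbb E(f(x)-f(y))^2\big|\le C|x-y|^2\!\int|\omega|^2\min(1,(s|\omega|)^q)\,\hat k(\omega)\,d\omega .$$
The integral is at most $Cs^{2\nu-2}$, because $\nu>1$ and $q>2\nu-2$. Also $\mathbb E(f(x)-f(y))^2\ge c|x-y|^2$ on $\Lambda$. So the increment variances of $X$ and $f$ agree up to a factor $1\pm Cs^{2\nu-2}$. Applying (G4) in both directions gives $|\mathbb E\max X-\mathbb E\max f|\le Cs^{2\nu-2}$. ∎

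It remains to show that step 1 keeps the maximizer.

**Lemma 5.** *With probability at least $1-\alpha^4$, $U$ contains a maximizer of $F$ over $\Lambda$.*

*Proof.* Only the Matérn case needs proof. We begin with a claim.

*Claim.* For each side $\sigma\ge s$, with probability at least $1-\alpha^6$, at most $CL$ cells of side $\sigma$ contain a point with $r_f\le\sigma^\nu/\sqrt L$.

Split the cells into $2^d$ classes by the parities of their indices, and fix one class. Let $\phi$ be smooth, equal to 1 on $[-\frac12,\frac12]^d$, and supported in $(-1,1)^d$. For a cell $Q$ with center $x_Q$, put $h_Q=c_1\sigma^\nu\phi((x-x_Q)/\sigma)$. The supports are disjoint, so
$$\Big\|\sum_Qt_Qh_Q\Big\|_{H^p}\le C_pc_1\sigma^{\nu+d/2-p}|t|$$
for integers $p\ge0$. By interpolation this also holds for $p=\nu+d/2$. Thus (G3) applies when $c_1$ is small. Given $f_0$, the variables $X_Q=\max_Qf/(c_1\sigma^\nu)$ are independent unit-variance normals, with means $\mu_Q$ say. We must count those within $\eta=1/(c_1\sqrt L)$ of the largest.

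Except with probability $\alpha^8$, all $|X_Q-\mu_Q|\le M:=C\sqrt L$. In that case the largest $X_Q$ lies within $M$ of $\max_Q\mu_Q$. Cover that range by a grid of $O(L)$ levels with spacing $\eta$. If $N$ variables lie within $\eta$ of the largest, then some level $\tau$ has the following property: no $X_Q$ exceeds $\tau$, and at least $N$ indices with $|\mu_Q-\tau|\le M+2\eta$ have $X_Q\ge\tau-2\eta$.

For each such index, the density of $X_Q$ varies by a bounded factor on $[\tau-2\eta,\tau+2\eta]$, because $M\eta\le C$. Hence $\Pr[X_Q>\tau\mid X_Q\ge\tau-2\eta]\ge c$. Condition on which of these indices reach $\tau-2\eta$. By independence, the property has probability at most $(1-c)^N$. Taking $N=CL$ and a union bound over levels and classes proves the claim.

Now, with probability at least $1-\alpha^4$, the following three statements hold for all sides $\sigma\ge s$.

1. $\|f-P_\sigma f\|_\infty\le C\sigma^\nu\sqrt L$. Indeed, by (2) this process has standard deviation at most $C\sigma^\nu$, and increments with standard deviation at most $C|x-y|$. So (G5) applies.
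2. Every Laplace variable in step 1 has magnitude at most $CKL^2\alpha$. This is at most $C\sigma^\nu$ at each side that the step visits.
3. For any fixed constant $C_2$, at most $K$ cells of side $\sigma$ contain a point with $r_f\le C_2\sigma^\nu\sqrt L$. To see this, apply the claim at the smallest side $\sigma'$ with $\sigma'^\nu\ge C_2L\sigma^\nu$ and subdivide, which gives at most $CL^{1+d/\nu}\le K$ cells. If no such $\sigma'$ exists, there are only $CL^{d/\nu}$ cells in total.

Let $x^*$ maximize $F$. By statement 1, $r_f(x^*)\le Cs^\nu\sqrt L$. Suppose a cell $Q^*\ni x^*$ of side $\sigma$ is scored. By statements 1 and 2, every cell that scores at least as high contains a point with $r_f\le C_2\sigma^\nu\sqrt L$. By statement 3, $Q^*$ is retained. Induction gives $x^*\in U$. ∎

**Theorem 3.** *Algorithm 1 satisfies $\mathbb ER(f)\le C\alpha^{2-2/\nu}$ for Matérn with $\nu>2$, and $\mathbb ER(f)\le C\alpha^2L^2/\log L$ for SE.*

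*Proof.* The failure event of Lemma 5 contributes at most $C\alpha^2$, by $r_f\le2\|f\|_\infty$ and Cauchy–Schwarz. Outside that event,
$$S\le a+2\sum_{j\ge0}e^{-j}Z((j+1)a).$$
By Lemma 3, the right side has expectation at most $Ca\log(2n)$. Theorem 2 and Lemma 4 now give
$$\mathbb ER(f)\le Ca^2\log(2n)+\mathbb Eb(f)+C\alpha^2.$$
For Matérn this is at most $C(\alpha^2s^{-2}+s^{2\nu-2})$, with $s\asymp\alpha^{1/\nu}$. For SE it is at most $C\alpha^2n^2\log n$, with $n\asymp L/\log L$. ∎

**Observation noise.** The same rates hold with independent Gaussian observation noise, given enough repeated evaluations. Average the observations at each node once, and reuse the result. The algorithm then runs on $f+\zeta$, where $\zeta$ is independent of $f$. Privacy holds conditionally on $\zeta$, and Lemma 3 absorbs $P\zeta$ into $F_0$. With enough repetitions, $\|\zeta\|_\infty\le\alpha^2$ both in mean and with probability $1-\alpha^5$. Lemma 5 then still holds, and the regret grows by at most $C\alpha^2$.

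### 3.2 Matching lower bounds

A Bayesian lower bound needs hard pairs of functions that together carry constant prior probability. We obtain them by tilting a concave function so that its maximizer sweeps out the domain.

**Theorem 4.** *Let $Q_1,\dots,Q_J$ be disjoint open subsets of $(-1,1)^d$. Let $h_1,\dots,h_J$ satisfy*
$$\|h_j\|_{\mathcal H}\le1,\qquad\|h_j\|_\infty\le\alpha,\qquad\sup_\Lambda\|\nabla^2h_j\|\le\tfrac14.$$
*Let $Q_j^-$ be the set of $x$ whose closed ball of radius $2|\nabla h_j(x)|$ lies in $Q_j$. Then*
$$R^*\ge c\sum_j\int_{Q_j^-}|\nabla h_j(x)|^2\,dx .$$

*Proof.* Fix a small $\eta=\eta(d)>0$. By (G1), choose $\chi_1,\dots,\chi_d\in\mathcal H$ with $\|\chi_i-x_i\|_{C^2}\le\eta$. By (G2), for a large constant $M$ the event
$$\mathcal E=\Big\{\big\|f+\tfrac12|x|^2\big\|_{C^2}\le\eta,\ \ \max_i|\langle\chi_i,f\rangle|\le M\Big\}$$
has probability $p>0$. For a large constant $M'$, each event $\mathcal E_j=\mathcal E\cap\{|\langle h_j,f\rangle|\le M'\}$ has probability at least $p/2$.

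For $z$ in the ball $\mathcal B=\{|z|\le2\sqrt d\}$, put $f_z=f+z\cdot\chi$. Let $R_j(g)$ equal $R(g)$ if all maximizers of $g$ lie in $Q_j$, and zero otherwise. Then $R\ge\sum_jR_j$. On $\mathcal E_j$, the Cameron–Martin factors for the shifts $z\cdot\chi$ and $z\cdot\chi+h_j$ are at least $c$. Averaging over $z$ gives
$$\mathbb ER_j(f)\ge c\,\mathbb E\Big[\mathbf 1_{\mathcal E_j}\int_{\mathcal B}\big(R_j(f_z)+R_j(f_z+h_j)\big)\,dz\Big].\tag{3}$$

Fix $f\in\mathcal E$, and define $z(x)=-(D\chi(x)^\top)^{-1}\nabla f(x)$. For small $\eta$ we have $z(x)\in\mathcal B$ and $\|Dz-I\|\le\frac12$. So this map is injective, with Jacobian at least $2^{-d}$. We also have $\|\nabla^2f_z+I\|\le\frac14$ for all $z\in\mathcal B$.

Take $x\in Q_j^-$, and set $g=f_{z(x)}$, $g'=g+h_j$ and $v=\nabla h_j(x)$. Both Hessians lie between $-\frac32I$ and $-\frac12I$. Since $\nabla g(x)=0$, the point $x$ is the unique maximizer of $g$. Since $\nabla g'(x)=v$, strong concavity places the maximizer $x'$ of $g'$ within $2|v|$ of $x$. Hence $x'\in Q_j$ and $\nabla g'(x')=0$, which forces $|x'-x|\ge\frac23|v|$. For every $y\in\Lambda$,
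$$r_g(y)+r_{g'}(y)\ge\tfrac14\big(|y-x|^2+|y-x'|^2\big)\ge|v|^2/18 .$$
By Lemma 1, the integrand in (3) at $z(x)$ is at least $c|\nabla h_j(x)|^2$. Change variables from $z$ to $x$ and sum over $j$. ∎

**Corollary 2.** *$R^*\ge c\alpha^{2-2/\nu}$ for Matérn with $\nu>2$, and $R^*\ge c\alpha^2L^2/\log L$ for SE.*

*Proof.* For Matérn, let the $Q_j$ be the interiors of the cells of side $s$, with centers $x_j$. Take a nonzero smooth $\phi$ supported in $[-\frac14,\frac14]^d$, and put $h_j=c_1\alpha\phi((x-x_j)/s)$. For small $c_1$ we have $\|h_j\|_\infty\le\alpha$ and $\|h_j\|_{\mathcal H}\le Cc_1\alpha s^{-\nu}\le1$. Since $\nu>2$, we have $\alpha/s^2\to0$. So the Hessian condition holds, $|\nabla h_j|=o(s)$, and $Q_j^-=Q_j$. Theorem 4 gives $R^*\ge c\alpha^2/s^2$.

For SE, take one set $Q=(-1,1)^d$ and one function
$$h(x)=\alpha\,G(x)\,T_N(x_1),\qquad N=\lfloor L/\log L\rfloor,$$
where $T_N$ is the Chebyshev polynomial. Clearly $\|h\|_\infty\le\alpha$. The absolute values of the coefficients of $T_N$ sum to at most $3^N$, so (G1) gives
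$$\|h\|_{\mathcal H}\le\alpha\,C^N\sqrt{N!}\le\alpha\,e^{L/2+o(L)}\le1 .$$
By Markov's polynomial inequality, $|\nabla h|\le C\alpha N^2$ and $\|\nabla^2h\|\le C\alpha N^4\le\frac14$. So $Q\setminus Q^-$ has volume $O(\alpha N^2)$ and contributes $O(\alpha^3N^6)$ to $\int|\nabla h|^2$. Finally, $|\partial_1h|^2\ge\alpha^2(cT_N'(x_1)^2-C)$, and
$$\int_{-1}^1T_N'(x)^2\,dx=N^2\int_0^\pi\frac{\sin^2Nt}{\sin t}\,dt=N^2\sum_{j=1}^N\frac2{2j-1}\ge N^2\log N .$$
Theorem 4 gives $R^*\ge c\alpha^2N^2\log N$. ∎

Theorem 3 and Corollary 2 prove the first two rows of Theorem 1. For SE, the factor $\log N$ comes from maximizers near the boundary, where a bounded polynomial can be steepest.

### 3.3 The exponential mechanism

One might hope to reach these rates with the exponential mechanism on a well-chosen grid, or with well-chosen weights. This is impossible when the score is the gain.

**Theorem 5.** *Fix any probability measure $\pi_0$ on $\Lambda$ and any $\beta>0$. Sampling from the law proportional to $e^{\beta f}d\pi_0$ has $\mathbb ER(f)\ge c\min(1,1/\beta)$. At the usual private calibration $\beta=1/(2\alpha)$, this is at least $c\alpha$.*

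*Proof.* Use $\mathcal E$, $\chi$ and $f_z$ from the proof of Theorem 4. By Cameron–Martin, it suffices to bound $\int R(f_z)\,dz$ from below over $z\in[-\frac12,\frac12]^d$, for each $f\in\mathcal E$.

Let $x(z)$ maximize $f_z$. Since $|\nabla f_z(z)|\le C\eta$, we have $|\chi_1(x(z))-z_1|\le\frac1{16}$ for small $\eta$. Let $\mu(z)$ and $v(z)$ be the mean and variance of $\chi_1$ under the mechanism's output on $f_z$. Differentiation gives $\partial\mu/\partial z_1=\beta v$. Strong concavity and the Lipschitz property of $\chi_1$ give
$$R(f_z)\ge c\,\big[v(z)+(\mu(z)-\chi_1(x(z)))^2\big].$$

Fix $z_2,\dots,z_d$. If $|\mu-z_1|\ge\frac18$ throughout $[\frac14,\frac12]$, or throughout $[-\frac12,-\frac14]$, the second term has integral at least $c$ in $z_1$. Otherwise $\mu$ increases by at least $\frac14$, and the first term has integral at least $1/(4\beta)$. ∎

### 3.4 Private near-maximum validation gain

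The improvement does not extend to the best gain, whose optimal expected absolute error is $\Theta(\alpha)$.

For the upper bound, run Algorithm 1 with budget $\epsilon/2$ and release $f(\tilde x)+\operatorname{Lap}(2\alpha)$. For the lower bound, note that $\max(f+\alpha G)\ge\max f+c\alpha$. By Lemma 1, the errors on $f$ and on $f+\alpha G$ sum to at least $c\alpha$. The Cameron–Martin factor for this shift is at least $\frac12$ on the event $\langle G,f\rangle\le0$, which has probability $\frac12$. Integrating over that event gives the claim.

## 4 Without smooth sample paths

For $\nu\le2$ the paths are not twice differentiable, and Theorem 4 does not apply. We instead reverse the sign of all high frequencies, which preserves the prior exactly.

**Theorem 6.** *For Matérn kernels with $0<\nu\le2$, $\ c\alpha L^{-3/2}\le R^*\le C\alpha L$.*

*Proof.* The paths are Hölder continuous, with an integrable Hölder constant. So a grid with $\alpha^{-C}$ points loses at most $\alpha$ in expectation. The exponential mechanism on this grid loses a further $C\alpha L$. This proves the upper bound.

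For the lower bound, define $s$ by $s^\nu=c_1\alpha/\sqrt L$. Split the spectral measure at $|\omega|=1/s$, giving $f=f_0+f_1$ with independent low-frequency and high-frequency parts. Both $f^\pm=f_0\pm f_1$ have the prior law. By (G1), $f_1$ has variance at most $Cs^{2\nu}$. The second derivatives of $f_0$ have variance at most $Cs^{2\nu-4}L$ and frequencies at most $1/s$. Thus (G5) gives
$$\mathbb E\|f_1\|_\infty\le Cc_1\alpha,\qquad\mathbb E\sup_\Lambda\|\nabla^2f_0\|\le Cs^{\nu-2}L.\tag{4}$$

By (G2), with constant probability $f(0)$ exceeds by 1 every value of $f$ on $\Lambda\setminus[-\frac12,\frac12]^d$. Let $x_0$ be a maximizer of $f_0$ on $\Lambda$, chosen from $f_0$ alone. By (4) and Markov's inequality, the event
$$x_0\in[-\tfrac12,\tfrac12]^d,\qquad\sup_\Lambda\|\nabla^2f_0\|\le H:=Cs^{\nu-2}L$$
has probability at least some $p>0$ that does not depend on $c_1$. On this event $\nabla f_0(x_0)=0$.

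Let $x_1=x_0+(t,0,\dots,0)$ with $0<t\le s$, and put $D=f_1(x_1)-f_1(x_0)$. Given $f_0$, the variable $D$ is a centered normal. The frequencies $1/s\le|\omega|\le2/s$ alone give it standard deviation at least $cts^{\nu-1}$. So $D\ge cts^{\nu-1}$ with conditional probability at least $\frac17$. When this happens, for every $x\in\Lambda$,
$$r_{f^+}(x)+r_{f^-}(x)\ge f^+(x_1)+f^-(x_0)-2f_0(x_0)\ge D-Ht^2/2 .$$
Taking $t$ to be a small multiple of $s/L$ makes this at least $cs^\nu/L$.

For small $c_1$, (4) gives $\Pr[\|f^+-f^-\|_\infty>\alpha]\le p/14$. So with probability at least $p/14$, Lemma 1 yields $R(f^+)+R(f^-)\ge cs^\nu/L$. Taking expectations gives $\mathbb ER(f)\ge c\alpha L^{-3/2}$. ∎

This completes the proof of Theorem 1.

## 5 With the multi-task assumption

Kusner et al. assume that the gains have joint covariance $k_1(\mathcal V,\mathcal V')\,k(x,y)$. Suppose $k_1(\mathcal V,\mathcal V)=1$, and $k_1(\mathcal V,\mathcal V')\ge1-\kappa$ for neighbors. By (G5), for any $\delta\in(0,1)$, each neighboring pair satisfies Assumption 1 with probability at least $1-\delta$, where
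$$\Delta=C\sqrt{\kappa\log(e/\delta)}.$$
On that event Corollary 1 applies to the pair. This is the same form of guarantee that their sensitivity bounds provide.

Our upper bounds therefore carry over to their model, and they tend to zero with $\kappa$, unlike the bound in their Theorem 2. Our lower bounds concern Definition 1. They make no claim about algorithms whose privacy requires $f_{\mathcal V}-f_{\mathcal V'}$ to be Gaussian.

## 6 Related work

The best earlier bound we know for global optimization under Definition 1 is the $O(\alpha L)$ bound of the exponential mechanism (McSherry and Talwar, 2007). Chaudhuri et al. (2014) reduce its dependence on the number of candidates when there is a margin. Chaudhuri and Vinterbo (2013), Liu and Talwar (2019), and Papernot and Steinke (2022) study tuning that also protects the training data. Maciazek (2026) studies the privacy of GP posterior samples.

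The closest later work is that of Sopa et al. (2025). For smooth GP losses they obtain a privacy error of order $1/m$, up to logarithms, relative to a local optimum. Their algorithm reads the losses of individual records, which our model does not allow. Rates of order $(m\epsilon)^{-2}$ are known for convex problems with quadratic growth and Lipschitz per-record losses (Bassily et al., 2014; Asi et al., 2021). We assume neither convexity nor any regularity of one record's contribution.

Several of our ideas have earlier sources. The balance between $\alpha/s$ and $s^{\nu-1}$ is the classical one for differentiating inexact data (Stechkin, 1967). Related trade-offs and bump constructions appear in zeroth-order optimization (Polyak and Tsybakov, 1990) and in private mode estimation (Bhattacharjee and Auddy, 2026). The score $u$ adapts the normalized score of Raskhodnikova and Smith (2016) and is a form of inverse sensitivity (Asi and Duchi, 2020). The quantity $S$ is a smooth bound in the sense of Nissim et al. (2007). Lemma 3 is a continuous relative of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Step 1 follows the branch-and-bound approach of de Freitas et al. (2012).

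## 7 Conclusion

We have determined the optimal regret of private Bayesian optimization under bounded sensitivity, up to constants, for the SE kernel and all Matérn kernels with $\nu>2$. For these kernels the regret of the released point can be polynomially smaller than the error of any private estimate of the best gain.

Several questions remain. A logarithmic gap is left for $\nu\le2$. We have not tracked the dependence on $d$, or the computation needed beyond evaluations of $f$. The algorithm also uses the kernel to choose its smoothing scale. A wrong choice cannot harm privacy, but we do not know whether one algorithm can attain all these rates at once.
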